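# Unique Decomposition of Sums of Independent Rank-One Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Populations of networks are often described by latent patterns, each of which adds a rank-one term to the adjacency matrix of a subject. A matrix has many decompositions into such terms, and orthogonality is commonly imposed to select one. In this paper, we show that independence alone removes the ambiguity at the population level. The distribution of a noisy sum of independent symmetric rank-one matrices determines the number of terms, the distribution of each term and the distribution of the noise. The result is nonparametric, and the number of terms may exceed the size of the matrix. It requires that no pattern be confined to a plane and that the amplitudes have tails of exponent greater than one. Neither threshold can be lowered. For bounded patterns and Gaussian noise, distinct pattern distributions are estimated at the minimax rate of ordinary deconvolution. For von Mises-Fisher patterns, we determine exactly when the Fisher information is nonsingular, and prove that the Maximum A Posteriori (MAP) estimator is then asymptotically normal.

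**Mathematics Subject Classification.** 62H25, 62E10, 62G05, 62F12.

**Keywords and phrases:** Matrix data sets, rank one, identifiability, blind deconvolution, asymptotic normality.

## 1. Introduction

In a network data set, each subject provides a symmetric matrix of interactions between the same $n$ nodes. Such a matrix is often modeled as a noisy sum of terms $\lambda_kx_kx_k^\top$, where the pattern $x_k$ describes a group of interacting nodes and $\lambda_k$ gives its strength. Both vary across subjects, and the statistical goal is to learn how each pattern is distributed in the population.

Mantoux, Durrleman and Allassonnière [15] analyzed a model of this kind, introduced in [14]. It has $p<n$ orthonormal patterns with a matrix von Mises-Fisher distribution, independent Gaussian amplitudes and isotropic Gaussian noise. They proved that it is identifiable, and pointed out that the question is open for most latent variable models of networks. Their proof uses orthogonality in an essential way: the patterns are the eigenvectors of the noiseless matrix, and can be read from it. Without this constraint, even a noiseless matrix does not reveal its patterns, since $ZZ^\top$ is unchanged when the columns of $Z$ are mixed by a rotation.

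In this paper, we replace orthogonality with independence between the patterns. We prove that the *distribution* of the sum then has only one decomposition (Theorem 3.1). This holds for every $n\ge3$ and every number of terms, with no parametric or genericity assumption, and under unknown noise. The patterns may all have the same support. For instance, the law of a single $3\times3$ matrix determines the laws of a thousand bounded patterns added to form it. As a consequence, the joint law of the sample mean and sample covariance of independent light-tailed vectors, none confined to a line, determines the law of each vector.

The proof rests on a system of differential equations satisfied by the Laplace transform of any rank-one matrix. We show that a solution is determined by an arbitrarily small nondegenerate piece of its complex zero set, and that such a piece always exists. The same two facts give convergence rates (Section 4) and the nonsingularity of the Fisher information (Section 5).

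### Notations

- $\mathcal S$ and $\mathcal S_{\mathbb C}$ are the spaces of real and complex symmetric $n\times n$ matrices.
- $\langle S,T\rangle=\operatorname{Tr}(ST)$ is bilinear, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
- For $a,b\in\mathbb C^n$, we write $a\odot b=(ab^\top+ba^\top)/2$ and $S(a,b)=a^\top Sb=\langle S,a\odot b\rangle$.
- $\partial_E$ is the derivative in the direction $E\in\mathcal S_{\mathbb C}$, and $\nabla u\in\mathcal S_{\mathbb C}$ is defined by $\partial_Eu=\langle\nabla u,E\rangle$.
- $C$ denotes a constant which may change from line to line.

## 2. A statistical model for independent patterns

### 2.1. Model definition

We consider random matrices of the form

$$A=\sum_{k=1}^pB_k+\varepsilon,\qquad B_k=\lambda_kx_kx_k^\top,\tag{2.1}$$

where $p\geq0$, $\lambda_k\in\mathbb R$, and $x_k$ is a unit vector of $\mathbb R^n$. The variables $\lambda_k$ and $x_k$ may depend on each other. We denote by $\nu_k$ the law of $B_k$, and use the following hypotheses.

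- **H1** The matrices $B_1,\dots,B_p,\varepsilon$ are independent.
- **H2** For each $k$, there exists $\delta>0$ such that $\mathbb E\exp(|\lambda_k|^{1+\delta})<+\infty$.
- **H3** For each $k$, no linear subspace of dimension at most two contains $\lambda_kx_k$ almost surely.
- **H4** The noise is a finite sum $\varepsilon_0+\varepsilon_1+\dots+\varepsilon_J$ of independent terms. The term $\varepsilon_0$ is Gaussian on $\mathcal S$, with arbitrary mean and possibly singular covariance. For $j\ge1$, the term $\varepsilon_j$ takes its values in a linear subspace $V_j\subset\mathcal S$ whose elements have rank at most two.

A pattern law satisfying **H2** and **H3** is called *admissible*.

Hypothesis **H4** involves no moment condition, and the spaces $V_j$ need not be known. It covers noise with independent entries of arbitrary laws. It also covers node effects $a\odot b$, with $a$ fixed and $b$ an arbitrary random vector. Finally, a pattern which fails **H3** can be counted as one of the $\varepsilon_j$.

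### 2.2. Motivation: network modeling

The dictionary model of [4] lets the amplitudes vary while the patterns stay fixed. Inner-product models, such as graph auto-encoders [9], let the latent vectors vary but describe each matrix only up to a rotation. In brain imaging, functional modes overlap and differ between subjects [7], so that neither fixed nor orthogonal patterns are fully satisfactory. Model (2.1) allows both overlap and variability. Taking independent von Mises-Fisher vectors $x_k$ and Gaussian $\lambda_k$ gives the model of [15] with the orthogonality constraint removed.

### 2.3. Laplace transform

For an admissible law $\nu$, we define

$$L_\nu(T)=\int e^{\langle T,B\rangle}\,\nu(\mathrm dB),\qquad T\in\mathcal S_{\mathbb C}.$$

Since $st\le s^{1+\delta}+t^{1+1/\delta}$ for $s,t\ge0$, this function is entire and $|L_\nu(T)|\le C\exp(\|T\|^{1+1/\delta})$. A rank-one matrix satisfies $B(a,b)B(c,d)=B(a,c)B(b,d)$. Hence $L_\nu$ solves the system

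$$\mathcal Du(a,b,c,d):=\big(\partial_{a\odot b}\partial_{c\odot d}-\partial_{a\odot c}\partial_{b\odot d}\big)u=0,\qquad a,b,c,d\in\mathbb C^n.\tag{2.2}$$

Let $\mathcal H$ be the space of entire solutions of (2.2). It is stable under differentiation, and contains the Laplace transform of $s\nu$ for every $s\in L^2(\nu)$. For $u\in\mathcal H$, the derivative $\partial_{a_1\odot a_2}\cdots\partial_{a_{2j-1}\odot a_{2j}}u$ is symmetric in its $2j$ vectors.

The Leibniz rule reads

$$\mathcal D(hu)=h\,\mathcal Du+u\,\mathcal Dh+\nabla h\wedge\nabla u,\tag{2.3}$$

where

$$(H\wedge G)(a,b,c,d)=H(a,b)G(c,d)+H(c,d)G(a,b)-H(a,c)G(b,d)-H(b,d)G(a,c).$$

We say that $T_0$ is a *regular zero* of $u$ if $u(T_0)=0$ and $\operatorname{rank}\nabla u(T_0)\ge3$.

**Proposition 2.1.** *Let $u,v\in\mathcal H$, and let $T_0$ be a regular zero of $u$. If $v$ vanishes on the zero set of $u$ near $T_0$, then $v=cu$ on $\mathcal S_{\mathbb C}$ for some constant $c$.*

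*Proof.* Near $T_0$, the zero set of $u$ is a connected smooth hypersurface $Z$ made of regular zeros, and $v=hu$ with $h$ holomorphic. By (2.3), $\nabla h\wedge\nabla u=0$ on $Z$. Lemma C.1 gives $\nabla h=0$ on $Z$, so $h$ equals a constant $c$ on $Z$. The function $v-cu=(h-c)u$ belongs to $\mathcal H$ and vanishes on $Z$ together with its gradient. It is zero by Lemma C.2. □

The next result is the main technical step. It is proved in Appendix B.

**Proposition 2.2.** *If $\nu$ is admissible, then $L_\nu$ has a regular zero.*

**Corollary 2.3.** *Let $\nu,\nu_1,\dots,\nu_m$ be admissible, with $\nu_i\ne\nu$ for all $i$. Then $L_\nu$ has a regular zero at which none of the $L_{\nu_i}$ vanishes.*

*Proof.* Let $Z$ be a small connected hypersurface of regular zeros of $L_\nu$. If $L_{\nu_i}$ vanished on $Z$, we would have $L_{\nu_i}=cL_\nu$. Evaluating at $0$ would give $c=1$, hence $\nu_i=\nu$. So each $L_{\nu_i}$ vanishes on a proper analytic subset of $Z$, and finitely many such sets cannot cover $Z$. □

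## 3. Model identifiability

Splitting a distribution into independent summands is the subject of the arithmetic of probability laws [13]. Lévy [12] showed that the rank-one Wishart law is indecomposable, and related results are known for other laws on curved sets [13, 18]. However, a factorization into indecomposable laws need not be unique, as the identity $(1+t)(1+t^2+t^4)=(1+t^3)(1+t+t^2)$ shows for generating functions. Independent component analysis [3, 5] obtains uniqueness by placing the summands on distinct fixed lines. In our setting, this corresponds to deterministic patterns.

The closest nonparametric result is due to Gassiat, Le Corff and Lehéricy [6]. They separate a signal whose Laplace transform has order less than two from an unknown noise with two independent blocks, up to a translation and under a dependence condition. Signals with curved supports are treated in [2]. These works do not split the signal itself. They rely on complex zeros of the Laplace transform, and we borrow this idea. It also underlies the blind deconvolution method of Lane and Bates [11], which uses the generic irreducibility of zero sets. Here, Propositions 2.1 and 2.2 take the place of genericity.

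**Theorem 3.1.** *Let $A=\sum_{k=1}^pB_k+\varepsilon$ and $A'=\sum_{l=1}^{p'}B'_l+\varepsilon'$ both satisfy **H1**–**H4**, and suppose that they have the same law. Then $p=p'$, the lists $(\nu_k)$ and $(\nu'_l)$ coincide up to a permutation, and $\varepsilon$ and $\varepsilon'$ have the same law.*

*Proof.* Let $\Phi=\prod_kL_{\nu_k}$ and $\Phi'=\prod_lL_{\nu'_l}$. We remove the noise by differentiation, and then count each pattern law as an order of vanishing.

**Removing the noise.** Let $\chi,\chi'$ be the characteristic functions of $\varepsilon,\varepsilon'$. For $S\in\mathcal S$, we have

$$\Phi(iS)\chi(S)=\Phi'(iS)\chi'(S).\tag{3.1}$$

Let $V_1,\dots,V_J$ list the subspaces of **H4** for both models together. Near $S=0$, we can take continuous logarithms, and (3.1) gives

$$\log(\Phi/\Phi')(iS)=q(S)+\sum_{j=1}^Jf_j(S).$$

Here $q$ is a polynomial of degree at most two, and $f_j$ depends only on the orthogonal projection of $S$ onto $V_j$.

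Take $E_0,\dots,E_J\in\mathcal S$ with $E_j\perp V_j$ for $j\ge1$. A finite difference along $E_j$ cancels $f_j$, and three differences along $E_0$ cancel $q$. The left-hand side is analytic, so we may divide by the increments and let them tend to zero. We obtain

$$\partial_{E_0}^3\partial_{E_1}\cdots\partial_{E_J}\log(\Phi/\Phi')=0\tag{3.2}$$

near $0$ in $i\mathcal S$. This expression is meromorphic on $\mathcal S_{\mathbb C}$, so it vanishes identically.

**Identifying the patterns.** Fix an admissible law $\nu$, and let

$$m=\#\{k:\nu_k=\nu\}-\#\{l:\nu'_l=\nu\}.$$

Corollary 2.3 provides a regular zero $T_0$ of $L_\nu$ near which $\Phi/\Phi'=L_\nu^m\,g$, with $g$ holomorphic and nonvanishing. Let $G=\nabla L_\nu(T_0)$.

The $3\times3$ minors vanish on $V_j$, hence on $V_j+iV_j$. Since $\operatorname{rank}G\ge3$, the matrix $G$ does not belong to this space. We can therefore choose the $E_j$ above so that $\langle G,E_j\rangle\ne0$ for all $j\ge0$. Multiplying (3.2) by $L_\nu^{J+3}$ and evaluating at $T_0$ yields

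$$m\,(-1)^{J}(J+2)!\,\langle G,E_0\rangle^3\prod_{j=1}^J\langle G,E_j\rangle=0.$$

Thus $m=0$. As $\nu$ is arbitrary, the two lists coincide up to order.

**Identifying the noise.** We now have $\Phi=\Phi'$, and $\Phi(iS)\ne0$ on a dense subset of $\mathcal S$. By (3.1) and continuity, $\chi=\chi'$. □

**Remark 3.2.** Hypothesis **H2** can be checked on the observations. If $\mathbb E\exp(\|A\|^{1+\delta})<+\infty$, Fubini's theorem gives a fixed matrix $S$ such that $\mathbb E\exp(\|B_k+S\|^{1+\delta})<+\infty$. So **H2** holds, with any smaller $\delta$, for every decomposition of $A$ into independent terms.

**Proposition 3.3.** *Theorem 3.1 fails, already for $p=2$ and $\varepsilon=0$, if patterns spanning a plane are allowed in **H3**, or if $\delta=0$ is allowed in **H2**.*

*Proof.* Let $a,b$ be linearly independent and $t\neq0$. Set $a'=a\cosh t+b\sinh t$ and $b'=a\sinh t+b\cosh t$, so that

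$$a'a'^\top-b'b'^\top=aa^\top-bb^\top.$$

Let $B_1$ and $-B_2$ be independent and uniform on $\{aa^\top,bb^\top\}$. The law of $B_1+B_2$ depends only on $aa^\top-bb^\top$. Replacing $(a,b)$ with $(a',b')$ thus gives a different decomposition.

For the second claim, let $z_1\sim\mathcal N(m,I_n/4)$ and $z_2\sim\mathcal N(0,I_n/4)$ be independent, with $m\ne0$ and $n\geq3$. They satisfy $\mathbb E\exp\|z_k\|^2<+\infty$. The vectors $z_\pm=(z_1\pm z_2)/\sqrt2$ are independent, and

$$z_1z_1^\top+z_2z_2^\top=z_+z_+^\top+z_-z_-^\top.$$

The two terms on the right have the same law, whereas those on the left have different means. □

The theorem has a consequence for classical aggregated statistics.

**Corollary 3.4.**

1. *Consider independent vectors $y_1,\dots,y_p$ in $\mathbb R^d$, none of them supported on an affine line, with $\mathbb E\exp(\|y_k\|^{2+\delta})<+\infty$ for some $\delta>0$. Within this class, the joint law of $\sum_ky_k$ and $\sum_ky_ky_k^\top$ determines the laws of all the $y_k$, up to order.*
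2. *Consider independent bounded real variables $y_1,\dots,y_p$, each with at least three points in its support. Within this class, the joint law of the four power sums $\sum_ky_k^j$, $1\le j\le4$, determines the laws of all the $y_k$, up to order.*

*Proof.* For the first claim, apply Theorem 3.1 to $B_k=z_kz_k^\top$, with $z_k=(1,y_k)\in\mathbb R^{d+1}$. For the second, apply the first to the vectors $(y_k,y_k^2)$, noting that three points of a parabola are never collinear. □

## 4. Consistency and convergence rates

We now observe $N$ independent copies $A_1,\dots,A_N$ of $A$. Even for a single bounded scalar signal in known Gaussian noise, the minimax rate in the Wasserstein distance $W_1$ is $\log\log N/\log N$, as shown by Wu and Yang [21, Thm. 5 and Prop. 8]. We show that separating the patterns and learning the noise does not worsen this rate.

Fix $R>0$, an integer $\bar p$, and a weakly compact set $\mathcal P$ of admissible laws supported in $\{\|B\|\le R\}$. Let $\Theta$ be the compact set of parameters $\theta=(p,\nu_1,\dots,\nu_p,M,\Sigma)$ with $p\le\bar p$ and $\nu_k\in\mathcal P$. The noise is $\varepsilon\sim\mathcal N(M,\Sigma)$, with $\|M\|,\|\Sigma\|\le R$. Let $\Theta_0\subset\Theta$ be a compact subset on which the $\nu_k$ are pairwise distinct. We define

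$$\Phi_\theta(T)=\mathbb E_\theta\,e^{\langle T,A\rangle},\qquad\hat\Phi_N(T)=\frac1N\sum_{i=1}^Ne^{\langle T,A_i\rangle},\qquad\|F\|_*^2=\int_{\mathcal S_{\mathbb C}}|F(T)|^2e^{-\|T\|^3}\,\mathrm dT.$$

We have $|\Phi_\theta(T)|\le\exp(C(1+\|T\|^2))$ uniformly on $\Theta$, so that $\theta\mapsto\Phi_\theta$ is continuous for $\|\cdot\|_*$. Let $\hat\theta_N$ be a measurable minimizer of $\|\Phi_\theta-\hat\Phi_N\|_*$ over $\Theta$.

**Theorem 4.1.**

1. *For every $\theta\in\Theta$, almost surely, $\hat p=p$ for $N$ large enough, and $\hat\theta_N\to\theta$ up to relabeling of the patterns.*
2. *Let $\eta\in(0,1/4)$. There exist $C$ and $N_0$ such that, for all $\theta\in\Theta_0$ and $N\ge N_0$, the following holds with probability at least $1-CN^{-\eta}$. We have $\hat p=p$ and, after relabeling, for every $k$,*

$$\Big\|\int B\,\mathrm d\hat\nu_k-\int B\,\mathrm d\nu_k\Big\|\le CN^{-1/2+\eta},\qquad W_1(\hat\nu_k,\nu_k)\le C\,\frac{\log\log N}{\log N}.$$

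*Proof.* By definition of the estimator, $\|\Phi_{\hat\theta_N}-\Phi_\theta\|_*\le2\|\hat\Phi_N-\Phi_\theta\|_*$. Moreover,

$$\mathbb E\|\hat\Phi_N-\Phi_\theta\|_*^2\le\frac1N\int\Phi_\theta(2\operatorname{Re}T)\,e^{-\|T\|^3}\,\mathrm dT\le\frac CN.$$

The law of large numbers in a Hilbert space gives $\hat\Phi_N\to\Phi_\theta$ almost surely. Every limit point of $\hat\theta_N$ thus defines the same law as $\theta$, and Theorem 3.1 gives the first claim.

By Markov's inequality, $\|\Phi_{\hat\theta_N}-\Phi_\theta\|_*\le N^{-(1-\eta)/2}$ with probability at least $1-CN^{-\eta}$. On this event, Lemma C.3 gives $\hat p=p$ and

$$\zeta:=\max_k\sup_{\|T\|\le1}|L_{\hat\nu_k}(T)-L_{\nu_k}(T)|\le CN^{-(1-\eta)^2/2}\le CN^{-1/2+\eta}.$$

By Cauchy's estimates, the moments of order at most $m$ of $\hat\nu_k$ and $\nu_k$ differ by at most $(Cm)^m\zeta$. Taking $m=1$ bounds the error on the mean. Polynomial approximation of Lipschitz functions (Appendix A) gives

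$$W_1(\hat\nu_k,\nu_k)\le C/m+(Cm)^m\zeta.$$

We conclude by taking $m=\lfloor c\log N/\log\log N\rfloor$ with $c$ small. □

**Remark 4.2.** The $W_1$ rate cannot be improved in general, even with $p=1$ and known noise. Let $x$ be uniform on the sphere, let $\lambda$ be independent of $x$ with an arbitrary law on $[1,2]$, and let $\varepsilon$ be standard Gaussian on $\mathcal S$. Given $x$, the coordinate of $A$ along $xx^\top$ is $\lambda+\mathcal N(0,1)$, and the other coordinates are independent noise. So $A$ can be simulated from a scalar deconvolution sample. Since $\lambda=\|B\|$ is a $1$-Lipschitz function of $B$, the lower bound of [21] applies.

## 5. Asymptotic normality of the MAP estimator

In latent variable models, the difficult condition for asymptotic normality is the nonsingularity of the Fisher information. In [15], it is obtained for a restricted model, by studying the score at large observations. For independent patterns, it follows from an infinitesimal version of Theorem 3.1, which holds for all square-integrable scores.

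**Proposition 5.1.** *Assume **H1**–**H3**, with $\varepsilon$ Gaussian and $\nu_1,\dots,\nu_p$ pairwise distinct. Let $s_0(\varepsilon),s_1(B_1),\dots,s_p(B_p)$ be centered and square-integrable. If*

$$\mathbb E\Big[s_0(\varepsilon)+\sum_{k=1}^ps_k(B_k)\;\Big|\;A\Big]=0,$$

*then all these variables vanish almost surely.*

*Proof.* Let $v_k(T)=\mathbb E[s_k(B_k)e^{\langle T,B_k\rangle}]$, which belongs to $\mathcal H$. Let $v_0(T)=\mathbb E[s_0(\varepsilon)e^{\langle T,\varepsilon\rangle}]/\mathbb E[e^{\langle T,\varepsilon\rangle}]$, which is entire. We multiply the hypothesis by $e^{\langle T,A\rangle}$, take expectations, and divide by the Laplace transform of $A$. This gives

$$v_0+\sum_{k=1}^p\frac{v_k}{L_{\nu_k}}=0.$$

Fix $k\geq1$, and take a regular zero of $L_{\nu_k}$ at which no other $L_{\nu_l}$ vanishes. The identity shows that $v_k/L_{\nu_k}$ is holomorphic near this point. By Proposition 2.1, $v_k=cL_{\nu_k}$, and $c=v_k(0)=0$. Hence $s_k=0$ almost surely. It follows that $v_0=0$, so $s_0=0$ almost surely. □

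We apply this result with $n\ge3$ and any fixed $p\ge1$. Let $x_k$ have density proportional to $\exp(f_k^\top x)$ on the sphere, let $\lambda_k\sim\mathcal N(\mu_k,\tau_k^2)$, and let $\varepsilon\sim\mathcal N(M,\Sigma)$, all independent. The parameter is now $\theta=((f_k,\mu_k,\tau_k)_{k\le p},M,\Sigma)$, with $\tau_k>0$ and $\Sigma$ positive definite.

The matrix $B_k$ determines $\lambda_k$ and $\pm x_k$ almost surely, and $\pm x_k$ has density proportional to $\cosh(f_k^\top x)$. Thus $\nu_k$ is admissible and is characterized by $(\pm f_k,\mu_k,\tau_k)$. By Theorem 3.1, $\theta$ is identifiable up to permutations of the patterns and sign changes of the $f_k$.

**Theorem 5.2.** *The Fisher information $I(\theta_0)$ is nonsingular if and only if all the $f_k$ are nonzero and the triples $(\pm f_k,\mu_k,\tau_k)$ are pairwise distinct.*

*Assume this, and let the data be drawn under $\theta_0$. Let $\mathcal K$ be a compact parameter set which has $\theta_0$ in its interior and contains no other image of $\theta_0$ under permutations and sign changes. For any positive continuous prior density on $\mathcal K$, the MAP estimator converges almost surely to $\theta_0$, and*

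$$\sqrt N(\hat\theta_N-\theta_0)\xrightarrow{\mathscr D}\mathcal N\big(0,I(\theta_0)^{-1}\big).$$

*Proof.* **Regularity.** Given $x=(x_1,\dots,x_p)$, the matrix $A$ is Gaussian. Its mean and covariance are smooth in $(\theta,x)$, and its covariance is bounded below by $\Sigma$. On compact parameter sets, $\log p(A,x\mid\theta)$ and its first two derivatives in $\theta$ are therefore $O(1+\|A\|^2)$, uniformly in $x$. After integration in $x$, the function $\log p(A\mid\theta)$ and its gradient are $O(1+\|A\|^2)$, and its Hessian is $O(1+\|A\|^4)$. All these bounds have finite moments.

**Fisher information.** By the Fisher identity, the score of $A$ in a direction $\dot\theta$ is the conditional expectation appearing in Proposition 5.1. Here $s_0$ is the Gaussian score in the direction $(\dot M,\dot\Sigma)$, and

$$s_k=(\dot f_k^\top x)\tanh(f_k^\top x)+\dot\mu_k\frac{\lambda-\mu_k}{\tau_k^2}+\dot\tau_k\frac{(\lambda-\mu_k)^2}{\tau_k^3}-\text{const}.$$

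Assume the stated conditions, and suppose that $\dot\theta^\top I(\theta_0)\dot\theta=0$. Then $s_0$ and all the $s_k$ vanish. This gives $\dot M=0$, $\dot\Sigma=0$ and $\dot\mu_k=\dot\tau_k=0$. Moreover, $(\dot f_k^\top x)\tanh(f_k^\top x)$ is constant on the sphere. It vanishes when $x\perp f_k$, and $f_k\ne0$, so $\dot f_k=0$.

Conversely, the likelihood is even in $f_k$, so the score in $f_k$ is zero when $f_k=0$. If $\nu_k=\nu_l$ with $k\neq l$, the scores in $\mu_k$ and $\mu_l$ are equal. In both cases $I(\theta_0)$ is singular.

**Limit distribution.** By the regularity bounds, the average log-likelihood converges almost surely and uniformly on $\mathcal K$. By identifiability, its limit is maximal only at $\theta_0$. Hence the MAP and maximum likelihood estimators both converge to $\theta_0$. As the log-prior is continuous, their average log-likelihoods differ by $o(1/N)$.

The log-likelihood is locally Lipschitz in $\theta$ with a square-integrable constant. Its expectation is twice continuously differentiable, with invertible Hessian $-I(\theta_0)$ at $\theta_0$. These are the hypotheses of [20, Thm. 5.23], which gives the stated limit. □

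## 6. Conclusion

Independence is enough to identify the distributions of arbitrarily many random rank-one patterns from the distribution of their noisy sum. The variability of the patterns makes this possible: as soon as a light-tailed pattern spans three dimensions, it produces complex zeros which no other admissible pattern can reproduce.

Our results do not contain those of [15] for $p\ge2$, since orthogonality makes the patterns dependent in that model. Three further questions remain open. We have not classified the exceptions to uniqueness when **H2** fails. Our constants are not explicit in $n$ and $p$. Finally, the estimators solve nonconvex problems, and we make no claim on their computational cost.

## Appendix A. Reminders on entire functions

**Zero-free transforms.** If the Laplace transform of a real random variable is entire, of finite order and without zeros, then the variable is Gaussian or constant. This follows from Hadamard's factorization and Marcinkiewicz's theorem [13, 16].

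**Zero sets.** Let $u\not\equiv0$ be entire and have a zero. Then its zero set contains a connected smooth hypersurface $Z=\{f=0\}$, with $f$ holomorphic on an open set and $\nabla f\ne0$, near which $u=f^mg$ with $m\ge1$ and $g$ nonvanishing.

**Cauchy–Kovalevskaya estimate.** Consider a homogeneous second-order linear equation on a polydisc with coordinates $(s,y)$. Assume that its coefficients are holomorphic and bounded by $K$, and that the coefficient of $\partial_s^2$ is $1$. Then every holomorphic solution satisfies

$$|w|\le C\sup_{s=0}\big(|w|+|\partial_sw|\big)$$

on a smaller concentric polydisc. This polydisc and $C$ depend only on $K$ and on the initial polydisc [8, Sect. 9.4].

**Polynomial approximation.** On a fixed cube centered at $0$, every $1$-Lipschitz function vanishing at $0$ is within $C/m$ of a polynomial of degree at most $m$ [17]. This polynomial is bounded by $C$ on the cube. Its expansion in Chebyshev polynomials then shows that the absolute values of its coefficients sum to at most $C^m$.

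## Appendix B. Proof of the existence of regular zeros

We prove Proposition 2.2. The system (2.2) is also satisfied by theta constants, as a consequence of the heat equation. Differentiating the heat equation along a degenerate locus is a classical device in that context [1, 19], and it suggested Part B. The remaining parts use the fact that $L=L_\nu$ is entire and comes from a positive measure on real matrices.

**Part A. Reduction.** Let the columns of $O\in\mathbb R^{n\times3}$ be orthonormal vectors in the span of the support of $\lambda x$. The law of $O^\top BO$ is admissible. Its transform is $S\mapsto L(OSO^\top)$, with gradient $O^\top\nabla L\,O$. It is therefore enough to treat $n=3$. In that case, **H3** gives

$$\nu(Bz\ne0)>0\quad\text{for every nonzero }z\in\mathbb C^3.\tag{B.1}$$

Note also that $B(z,z)=\lambda(x^\top z)^2$ vanishes exactly when $Bz=0$.

If $L$ had no zero, $\langle T,B\rangle$ would be Gaussian or constant for every real $T$. The support of $B$ would then be an affine space. It contains two rank-one matrices with different ranges, whose midpoint has rank two, which is a contradiction.

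So $L=f^mg$ near a hypersurface $Z$ as in Appendix A. Shrinking $Z$, we assume that $\nabla f$ has constant rank $r\geq1$ on it. If $r\ge2$, then $m=1$ by Lemma C.2. It thus suffices to prove that $r=3$. **We assume from now on that $r\le2$.**

Shrinking $Z$ again, we take a derivative $u\in\mathcal H$ of $L$, of order $m-1$, which has a simple zero along $Z$. When $r=2$, we have $u=L$. We write $G=\nabla u$, and let $Q$ and $Q^{(3)}$ be the second and third derivatives of $u$. They are symmetric forms in four and six vectors, and a subscript indicates the point of evaluation. A matrix $E$ is tangent to $Z$ if and only if $\langle G,E\rangle=0$.

**Part B. The zero set contains affine spaces.** Fix $T_0\in Z$, a nonzero $z_0\in\ker G_{T_0}$, and a complement $U$ of $\ker G_{T_0}$. After shrinking $Z$, there is a unique $z=z(T)\in\ker G_T$ with $z-z_0\in U$. It is holomorphic on $Z$, its derivatives lie in $U$, and $U\cap\ker G_T=\{0\}$.

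Differentiating $G(z,a)=0$ along a tangent direction $E$ gives

$$Q(z,a,E)+G(\partial_Ez,a)=0,\tag{B.2}$$

where $Q(z,a,E)=\partial_E\partial_{z\odot a}u$ with $z$ held fixed. Taking $a=z$ shows that $Q(z,z,E)=0$ for all tangent $E$. Hence

$$Q(z,z,\cdot,\cdot)=hG$$

for some function $h$ on $Z$. For every $b$, the direction $z\odot b$ is tangent, and (B.2) becomes

$$G(\partial_{z\odot b}z+hb,\cdot)=0.\tag{B.3}$$

With $b=z$, we get $\partial_{z\odot z}z\in U\cap\ker G=\{0\}$. So $z$ is constant along the integral curves of the tangent field $z\odot z$, and these curves are the lines $T+t\,z\odot z$.

Next, we differentiate the identity $Q(z,z,z,a)=0$ along $z\odot b$ and use (B.3):

$$Q^{(3)}(z,z,z,z,a,b)=-3h\,G(\partial_{z\odot b}z,a)=3h^2G(a,b).$$

Choose $a,b$ with $G_T(a,b)\ne0$, and let $y(t)=G_{T+tz\odot z}(a,b)$. For small $t$, we have $y'=hy$ and $y''=3h^2y$, hence $(y^{-2})''=0$. This gives

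$$y(t)^2\,(1-2h(T)t)=y(0)^2.$$

As $y$ is entire, the identity holds for all $t\in\mathbb C$, which forces $h(T)=0$.

Now (B.3) gives $\partial_{z\odot b}z=0$ for every $b$. As before, the line $T+t\,z\odot b$ stays in $Z$ for small $t$, and $z$ is constant along it. By analytic continuation, for all $T\in Z$ and $b\in\mathbb C^3$, with $z=z(T)$,

$$L(T+z\odot b)=0,\qquad G_{T+z\odot b}\,z=0,\qquad Q_{T+z\odot b}(z,z,\cdot,\cdot)=0.\tag{B.4}$$

**Part C. The kernel is not real.** Suppose that $z(T)$ is a multiple of a real vector for some $T\in Z$. We may rescale it to be real. By the first identity of (B.4), the image of the complex measure $e^{\langle T,B\rangle}\nu(\mathrm dB)$ under $B\mapsto Bz$ has zero Fourier transform. On rank-one matrices with $Bz\ne0$, this map is injective, since

$$B=(Bz)(Bz)^\top/\,z^\top Bz.$$

The complex measure therefore vanishes on $\{Bz\ne0\}$, which contradicts (B.1).

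If $r=1$, the kernel is a complex plane in $\mathbb C^3$. It contains a nonzero real vector, which we could have chosen as $z_0$. We conclude that $r=2$, that $u=L$, and that $z$ and $\bar z$ are linearly independent at every point of $Z$.

**Part D. The gradient is affine on these spaces.** Fix $T\in Z$. The form $G$ is nondegenerate on the plane $U$. We choose a basis $e_1,e_2$ of $U$ with $G(e_i,e_i)=0$ and $G(e_1,e_2)=1$. The directions $e_i\odot e_i$ are tangent, and we set $a_i=-\partial_{e_i\odot e_i}z\in U$. Differentiating the first identity of (B.4) in these directions gives

$$G_{T+z\odot b}(e_i,e_i)=G_{T+z\odot b}(a_i,b).\tag{B.5}$$

We define a linear form $\Lambda$ on the symmetric algebra $\mathbb C[e_1,e_2]$ of $U$. It is zero in degrees $0$ and $1$. For $j\geq0$ and $c_1,\dots,c_{j+2}\in U$, we set

$$\Lambda(c_1\cdots c_{j+2})=\frac1{j!}\,\partial_{z\odot c_1}\cdots\partial_{z\odot c_j}\,\partial_{c_{j+1}\odot c_{j+2}}L(T).$$

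This is well defined because the derivatives of $L$ are symmetric. For $b,c,d\in U$, Taylor's formula reads

$$G_{T+z\odot b}(c,d)=\sum_{j\ge0}\Lambda(b^jcd).\tag{B.6}$$

Comparing degrees in $b$ in (B.5), we get $\Lambda(b^j(e_i^2-a_i))=0$ for all $j\ge0$. The powers $b^j$ span the algebra, so $\Lambda$ descends to the quotient

$$\mathcal A=\mathbb C[e_1,e_2]\,/\,(e_1^2-a_1,\ e_2^2-a_2).$$

The algebra $\mathcal A$ is spanned by $1,e_1,e_2,e_1e_2$. On these elements, the form $(P,P')\mapsto\Lambda(PP')$ has the matrix

$$\begin{pmatrix}0&0&0&1\\0&0&1&*\\0&1&0&*\\1&*&*&*\end{pmatrix},$$

so it is nondegenerate. The series (B.6) converges for all $b$, hence $|\Lambda(b^jP)|^{1/j}\to0$ for each of the four elements $P$. By nondegeneracy, $\|b^j\|^{1/j}\to0$ in $\mathcal A$. Every $b\in U$ is therefore nilpotent in $\mathcal A$.

Write $a_1=\alpha_1e_1+\beta_1e_2$ and $a_2=\beta_2e_1+\alpha_2e_2$. Any solution of

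$$\xi_1^2=\alpha_1\xi_1+\beta_1\xi_2,\qquad\xi_2^2=\beta_2\xi_1+\alpha_2\xi_2$$

defines an algebra homomorphism $\mathcal A\to\mathbb C$. By nilpotency, $(0,0)$ is the only solution.

If $\beta_1\beta_2\ne0$, eliminating $\xi_2$ gives a quartic in $\xi_1$ whose only root is $0$. Its cubic coefficient forces $\alpha_1=0$, and its linear coefficient then forces $\beta_2=0$, a contradiction. Up to exchanging the indices, we thus have $\beta_2=0$. There is then a solution with $\xi_2=\alpha_2$, so $\alpha_2=0$. Finally, $(\alpha_1,0)$ is a solution, so $\alpha_1=0$.

We have shown that $e_2^2=0$ and $e_1^2=\beta e_2$ in $\mathcal A$, with $\beta=\beta_1$. Hence $\Lambda(e_1^3)=\beta$, and all other monomials of degree at least three vanish in $\mathcal A$. Let $\omega\in\mathbb C^3$ satisfy $\omega^\top e_1=1$ and $\omega^\top e_2=\omega^\top z=0$. Then

$$G_{T+z\odot b}=G_T+\beta\,(\omega^\top b)\,\omega\omega^\top\qquad\text{for all }b\in\mathbb C^3.\tag{B.7}$$

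Indeed, (B.6) gives this identity on $U\times U$ for $b\in U$. By (B.4), both sides annihilate $z$ and are unchanged when a multiple of $z$ is added to $b$. In particular, $Q(z,\cdot,\cdot,\cdot)=\beta\,\omega^{\otimes3}$.

**Part E. Contradiction.** Suppose first that $Q(z,\cdot,\cdot,\cdot)=0$ everywhere on $Z$. By (B.2), $z$ is constant. The function $\partial_{z\odot z}L\in\mathcal H$ vanishes on $Z$ together with its gradient, so it is zero by Lemma C.2. It is the Laplace transform of $B(z,z)\nu(\mathrm dB)$, and this contradicts (B.1).

Otherwise, we shrink $Z$ so that $\beta\ne0$ at every point. The matrix $z\odot\bar z$ is real. Therefore

$$G_{T+it\,z\odot\bar z}=\int B\,e^{\langle T,B\rangle}e^{it\langle z\odot\bar z,B\rangle}\,\nu(\mathrm dB)$$

is bounded for $t\in\mathbb R$, and (B.7) forces $\omega^\top\bar z=0$. Hence

$$\Pi:=\ker\omega^\top=\operatorname{span}(z,e_2)=\operatorname{span}(z,\bar z).$$

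This plane is the kernel of the rank-one map $c\mapsto Q(z,c,\cdot,\cdot)$, so it depends holomorphically on $T$. It is also invariant under conjugation. A holomorphic map into $\mathbb{CP}^2$ with values in $\mathbb{RP}^2$ is constant, so $\Pi$ does not depend on $T\in Z$.

Let $\mathcal E$ be the span of the matrices $c\odot d$ with $c,d\in\Pi$. Since $G$ vanishes on $\Pi\times\Pi$, each $E\in\mathcal E$ is tangent to $Z$ at every point, and $\partial_EL$ vanishes on $Z$. Its gradient $\partial_EG$ is thus proportional to $G$ on $Z$. It follows that, for small $t$, the line $T+tE$ stays in $Z$ and $G$ only changes by a scalar factor along it. In particular, $z$ is constant along this line. By (B.4) and analytic continuation,

$$Q_{T+E}(z,z,c,d)=0\qquad\text{for all }E\in\mathcal E,\ c,d\in\mathbb C^3.\tag{B.8}$$

Let $\pi$ be the orthogonal projector onto the real plane $\Pi\cap\mathbb R^3$. Let $\sigma$ be the image of the complex measure $B(c,d)e^{\langle T,B\rangle}\nu(\mathrm dB)$ under $B\mapsto\tilde B=\pi B\pi$. By (B.8), the measure $\tilde B(z,z)\sigma(\mathrm d\tilde B)$ has zero Fourier transform, so it vanishes. Now $\tilde B(z,z)=\lambda(x^\top z)^2$ is zero only when $\tilde B=0$, because $\operatorname{Re}z$ and $\operatorname{Im}z$ span the real plane. So $\sigma$ is concentrated at $0$, and

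$$Q_T(c,d,E)=\int\langle E,\tilde B\rangle\,\sigma(\mathrm d\tilde B)=0\qquad\text{for all }E\in\mathcal E.$$

Thus $\partial_EL$ vanishes on $Z$ together with its gradient, and it is zero by Lemma C.2. Taking $E=e\odot e$ for a nonzero $e\in\Pi$ contradicts (B.1). This proves that $r=3$. □

## Appendix C. Lemmas

The first lemma is the classical cancellation property of the Kulkarni–Nomizu product [10].

**Lemma C.1.** *If $\operatorname{rank}G\ge3$ and $H\wedge G=0$, then $H=0$.*

*Proof.* Choose a basis $(e_i)$ in which the form $G$ is diagonal, with $G_{11}=G_{22}=G_{33}=1$. For $s\in\{1,2,3\}\setminus\{i,j\}$, evaluating at $(e_i,e_j,e_s,e_s)$ gives $H_{ij}+H_{ss}G_{ij}=0$. So $H$ is diagonal, and

$$H_{11}+H_{22}=H_{11}+H_{33}=H_{22}+H_{33}=0.$$

These three entries thus vanish, and so do the others. □

**Lemma C.2.** *Let $Z=\{f=0\}$ be a connected smooth hypersurface on which $\operatorname{rank}\nabla f\ge2$. If $w\in\mathcal H$ and $\nabla w$ vanish on $Z$, then $w=0$.*

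*Proof.* Otherwise, we can write locally $w=f^mg$, with $m\ge2$ and $g$ not identically zero on $Z$. Then

$$0=\mathcal Dw=\tfrac12m(m-1)f^{m-2}g\,\nabla f\wedge\nabla f+O(f^{m-1}).$$

So $\nabla f\wedge\nabla f=0$ at some point of $Z$. This means that all $2\times2$ minors of $\nabla f$ vanish there, a contradiction. □

**Lemma C.3** (Stability). *In the setting of Section 4, let $\eta\in(0,1)$. There exist $C,\Delta_0>0$ with the following property. If $\theta\in\Theta_0$, $\theta'\in\Theta$ and $\Delta=\|\Phi_\theta-\Phi_{\theta'}\|_*\le\Delta_0$, then $p=p'$ and, after relabeling,*

$$\max_k\sup_{\|T\|\le1}|L_{\nu_k}(T)-L_{\nu'_k}(T)|\le C\Delta^{1-\eta}.$$

*Proof.* Consider sequences $\theta_j\in\Theta_0$ and $\theta'_j\in\Theta$ with $\Delta_j\to0$. It is enough to show that, along a subsequence, $p_j=p'_j$ and the left-hand side is $O(\Delta_j^{1-\eta})$.

By compactness, we may assume that both sequences converge. Their limits define the same law. By Theorem 3.1, $p_j=p'_j$ for large $j$ and, after relabeling, the $k$-th pattern laws of both sequences have the same limit $\nu_k$. These limits are pairwise distinct. All the Laplace transforms converge locally uniformly. By the mean value inequality, $\Phi_{\theta'_j}-\Phi_{\theta_j}=O(\Delta_j)$ on every ball.

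Fix $k$, and take a regular zero $T_0$ of $L_{\nu_k}$ at which no other $L_{\nu_l}$ vanishes. Write $\Phi_{\theta_j}=u_jg_j$ and $\Phi_{\theta'_j}=v_jg'_j$, where $u_j$ and $v_j$ are the transforms of the $k$-th patterns. Near $T_0$, the functions $g_j$ and $g'_j$ are bounded and bounded away from zero for large $j$. Hence

$$v_j=h_ju_j+r_j,$$

with $h_j=g_j/g'_j=O(1)$ and $r_j=O(\Delta_j)$, both holomorphic. By Cauchy's estimates, the same bounds hold for their derivatives on a smaller neighborhood.

Complete $s=u_j$ with fixed affine coordinates $y$ vanishing at $T_0$. For large $j$, the map $(s,y)$ is a chart onto a fixed polydisc, and these charts converge. On $Z_j=\{s=0\}$, equation (2.3) gives

$$\nabla h_j\wedge\nabla u_j=-\mathcal Dr_j=O(\Delta_j).$$

By Lemma C.1 and continuity, $\nabla h_j=O(\Delta_j)$ on $Z_j$. So $h_j=c_j+O(\Delta_j)$ on $Z_j$, for a bounded sequence of constants $c_j$. The function

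$$w_j=v_j-c_ju_j=(h_j-c_j)u_j+r_j$$

and its gradient are therefore $O(\Delta_j)$ on $Z_j$.

Let $G=\nabla L_{\nu_k}(T_0)$, and choose $a,b$ with $G(a,a)G(b,b)\ne G(a,b)^2$. In the chart $(s,y)$, the equation $\mathcal Dw_j(a,a,b,b)=0$ has bounded coefficients, and the coefficient of $\partial_s^2$ is bounded away from zero. The Cauchy–Kovalevskaya estimate gives $w_j=O(\Delta_j)$ on a ball of fixed radius $\rho_0$ around $T_0$.

The functions $w_j$ are entire, and bounded on every ball uniformly in $j$. Let $\rho=1+\rho_0+\|T_0\|$, and choose $\rho_1$ so large that $\log(\rho/\rho_0)\le\eta\log(\rho_1/\rho_0)$. We apply Hadamard's three-circle theorem, with radii $\rho_0<\rho<\rho_1$, on the complex lines through $T_0$. It gives $w_j=O(\Delta_j^{1-\eta})$ on $\{\|T\|\le1\}$. At $T=0$, this reads $1-c_j=O(\Delta_j^{1-\eta})$. Hence $v_j-u_j=O(\Delta_j^{1-\eta})$ on the unit ball. □
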